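\documentclass[a4paper,11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small,bf]{titlesec}
\titlelabel{\thetitle.\hspace{0.5em}}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{proposition}[subsection]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[subsection]{Definition}
\newtheorem{remark}[subsection]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ob}{\overline{\Omega}}

\begin{document}
\title{On the smoothness threshold for Brenier's theorem\\ in optimal mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the optimal mixing problem one plan must carry $n\ge2$ measures on $\R^d$ to a common target, fixed or free, at the least quadratic cost. For positive densities on a ball we find the exact smoothness at which Brenier's theorem stops being generic. In every class $C^{1,\omega}$ strictly larger than $C^{1,1}$, a generic tuple of densities has a unique optimal plan, induced by a mapping, for all targets with finite second moment and for the free target. In $C^{1,1}$, $C^2$ and $C^\infty$ there is a nonempty open set of tuples with no optimal mapping, both for the uniform target and for the free one. For two absolutely continuous measures we give a sharp local condition on the ratio of the densities. We also show that for two distinct Gaussian measures of unit variance on the line and the standard Gaussian target, no optimal plan is induced by a mapping.
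\end{abstract}

\section{Introduction}

Many constrained versions of the optimal transport problem are now being studied, and for each of them one wants to know whether Brenier's theorem survives. The classical theorem \cite{Brenier} concerns probability measures $\mu$ and $\nu$ on $\R^d$ with finite second moments, the first of them absolutely continuous. It states that the integral
$$\int |x-y|^2\,d\pi$$
has exactly one minimizer in the set $\Pi(\mu,\nu)$ of plans with these marginals, and that this plan is induced by a mapping.

We study this question for the optimal mixing problem of Sokolov \cite{Sokolov}. One is given probability measures $\mu_1,\dots,\mu_n$ with average $\mu$. The same integral is minimized over the plans $\pi\in\Pi(\mu,\nu)$ whose conditional measures satisfy
\begin{equation}\label{mix}
\int \pi^x(\,\cdot\,)\,d\mu_i(x)=\nu,\qquad i=1,\dots,n.
\end{equation}
The target $\nu$ is either prescribed or free. For atomless measures, Lyapunov's theorem provides mappings that satisfy \eqref{mix}. The question is whether one of them is optimal.

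General simultaneous transport, including duality and the equality of the Monge and Kantorovich values, is treated by Wang and Zhang \cite{WZ} and by Popova \cite{Popova}. In \cite{Sokolov} an analogue of Brenier's theorem is obtained when the ratios $d\mu_i/d\mu$ are simple functions, continuous almost everywhere.

In the recent paper \cite{SimNOT} the marginal constraints are replaced by Kullback--Leibler penalties. For positive $C^2$ densities, minimizers of the penalized problem are shown to be given by mappings. We shall see that this is false for the exact constraints.

A constraint of the form \eqref{mix} also appears in vector quantile regression, where Lagrange multipliers for it were constructed in \cite{CCG}; see also \cite{CMS}. It appears in fair regression as well. There Divol and Gaucher \cite{DG} obtain a deterministic solution for two groups and a free scalar target, under a non-degeneracy assumption on the joint law of the regression function and the density ratio.

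Our main result, Theorem \ref{main}, concerns positive densities on a ball, for any $d\ge1$ and $n\ge2$. It says that \emph{Brenier's theorem holds for generic densities of class $C^{1,\omega}$ if and only if this class is strictly larger than $C^{1,1}$}. Below the threshold, one dense $G_\delta$ set of data works for all targets with finite second moment and for the free target. At the threshold and above it, optimal mappings are absent on a nonempty open set of data.

The reason is geometric. Mixing becomes ordinary transport after $\mu$ is lifted to the graph of the density ratios, and mass can split only where this graph runs along a crease of a convex function. For the role of such creases in Brenier's theorem see \cite{Zajicek,Alberti,Gigli}. Gangbo and McCann \cite{GM} showed that transport from a smooth hypersurface can be two-valued. In our problem the graph has arbitrary codimension, and the lifted target is itself unknown, because it contains the multiplier.

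In section 2 we state the problems and the main theorem and construct the multipliers. In section 3 we prove the positive half of the theorem and extend it to twisted $C^2$ costs with compactly supported targets. In section 4 we prove the negative half. In section 5 we take $n=2$, give a sharp local condition for merely measurable densities, and treat Gaussian measures.

\section{Problem statements and the existence of multipliers}

Throughout, $k=n-1\ge1$, $\lambda$ is Lebesgue measure, $c(x,y)=\frac12|x-y|^2$, and all probability measures have finite second moments. Put
$$\mu=\frac{\mu_1+\dots+\mu_n}{n},\qquad \rho=\Big(\frac{d\mu_1}{d\mu}-1,\dots,\frac{d\mu_k}{d\mu}-1\Big).$$
We call $\rho$ the \emph{ratio} of the tuple. It is a bounded Borel mapping into $\R^k$ with $\int\rho\,d\mu=0$. For $\pi\in\Pi(\mu,\nu)$, condition \eqref{mix} means that
\begin{equation}\label{constraint}
\int\rho(x)\cdot\psi(y)\,d\pi=0\quad\text{for all }\psi\in C_b(\R^d;\R^k),
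\end{equation}
or, equivalently, that $\int\rho\,d\pi^y=0$ for $\nu$-a.e.\ $y$. The \emph{problem with target $\nu$} is to minimize $\int c\,d\pi$ over all $\pi\in\Pi(\mu,\nu)$ satisfying \eqref{constraint}. In the \emph{free problem} one also minimizes over $\nu$. Both problems make sense for any $\mu$ and any bounded Borel $\rho$ with zero mean.

\begin{remark}\label{basic}
Both problems have solutions. The plan $\mu\otimes\nu$ is admissible, and minimizing sequences are tight, since their second moments are bounded. The integral in \eqref{constraint} is weakly continuous on plans with first marginal $\mu$, because $\rho$ can be approximated in $L^1(\mu)$ by bounded continuous mappings.

A solution of the free problem also solves the problem with its own target. It satisfies $y=\int x\,d\pi^y$ almost everywhere, since otherwise replacing $y$ by this mean would keep \eqref{constraint} and lower the cost.
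\end{remark}

\begin{definition}
A tuple $(\mu_1,\dots,\mu_n)$ has the \emph{Brenier property} if the free problem and the problem with any target $\nu$ each have exactly one solution, and this solution is induced by a mapping.
\end{definition}

Let $\Omega\subset\R^d$ be an open ball. A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. The space $C^{1,\omega}$ consists of the functions on $\Ob$ with finite norm
$$\|f\|_{C^1}+\sup_{x\ne x'}\frac{|Df(x)-Df(x')|}{\omega(|x-x'|)}.$$
The quotient $\omega(t)/t$ is nonincreasing. So either it tends to infinity as $t\to0$, or $C^{1,\omega}=C^{1,1}$.

For a Banach space $\mathcal B$ of continuous functions on $\Ob$, let $\mathcal D(\mathcal B)\subset\mathcal B^n$ be the set of $n$-tuples of strictly positive probability densities. For the spaces below it is an open subset of a closed affine subspace, hence a Baire space.

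\begin{theorem}\label{main}
Let $d\ge1$ and $n\ge2$.

\emph{(a)} Let $\mathcal B=C^{1,\omega}$, where $\omega(t)/t\to\infty$ as $t\to0$. Then all tuples in a dense $G_\delta$ subset of $\mathcal D(\mathcal B)$ have the Brenier property. The same holds if $\mathcal B$ is $C^0$, $C^1$, or the closure of $C^\infty$ in $C^{0,\alpha}$, $0<\alpha<1$.

\emph{(b)} There is an open subset of $\mathcal D(C^{1,1})$, containing tuples of class $C^\infty$, on which neither the free problem nor the problem with the uniform target on $\Omega$ has a solution induced by a mapping.
\end{theorem}

The set in (b) meets every class between $C^2$ and $C^\infty$ in a nonempty open set. Of course, some smooth tuples do have the Brenier property, for example those with $\mu_1=\dots=\mu_n$.

\begin{remark}
For atomless $\mu_1,\dots,\mu_n,\nu$ on compact sets and a continuous cost, the infimum over admissible mappings equals the minimum over admissible plans \cite[section 4]{Sokolov}. The same follows for the free problem, since adding a small independent noise to $y$ makes the target atomless. Thus in case (b) the infima in both Monge problems are not attained.
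\end{remark}

Recall that a set of pairs $(z,\xi)$ in a Euclidean space is \emph{cyclically monotone} if $\sum_i\xi_i\cdot(z_i-z_{i+1})\ge0$ for every finite cycle of its elements. The idea of obtaining the multiplier in the next lemma from Koml\'os' theorem is due to Carlier, Chernozhukov and Galichon \cite{CCG}. They assume that the lifted measure has a density, so we give a proof.

\begin{lemma}\label{multiplier}
Let $\pi$ solve the problem with target $\nu$. There are a Borel mapping $\psi:\R^d\to\R^k$ and a Borel set $\Gamma$ with $\pi(\Gamma)=1$ such that the pairs
$$\big((x,\rho(x)),\,(y,\psi(y))\big),\qquad (x,y)\in\Gamma,$$
form a cyclically monotone set. In particular, for $(x,y),(x',y')\in\Gamma$,
\begin{equation}\label{mono}
(x-x')\cdot(y-y')+(\rho(x)-\rho(x'))\cdot(\psi(y)-\psi(y'))\ge0.
\end{equation}
If $\pi$ solves the free problem and $\mu(\Ob)=1$, one can also arrange that $\Gamma\subset\Ob\times\Ob$ and
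\begin{equation}\label{free}
\sum_l\alpha_l\big(c(x_l,y_l)-\rho(x_l)\cdot\psi(y_l)\big)\le\sum_l\alpha_l\,c(x_l,\tilde y)
\end{equation}
for all $\tilde y\in\Ob$ and all finite families $(x_l,y_l)\in\Gamma$, $\alpha_l\ge0$ with $\sum_l\alpha_l\rho(x_l)=0$.
\end{lemma}

\begin{proof}
By the minimax theorem on the compact convex set $\Pi(\mu,\nu)$,
$$\int c\,d\pi=\sup_{\psi\in C_b}\ \min_{\pi'\in\Pi(\mu,\nu)}\int\big(c(x,y)-\rho(x)\cdot\psi(y)\big)\,d\pi'.$$
Take a maximizing sequence $\psi_m$. We may assume that $\int\psi_m\,d\nu=0$ and that $\psi_m$ takes values in the range $L$ of the matrix $\Sigma=\int\rho\rho^T d\mu$. Up to bounded functions of $x$ alone and of $y$ alone, the integrand is half the squared distance between $(x,\rho(x))$ and $(y,\psi_m(y))$. So Kantorovich duality in $\R^{d+k}$ gives bounded Borel functions $\varphi_m,\chi_m$ with
$$g_m(x,y):=c(x,y)-\rho(x)\cdot\psi_m(y)-\varphi_m(x)-\chi_m(y)\ge0,\qquad\int g_m\,d\pi\to0.$$
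In the free case $\nu(\Ob)=1$ by Remark \ref{basic}, and we apply the minimax theorem to the plans on $\Ob\times\Ob$ with first marginal $\mu$. This gives the same conclusion on $\Ob\times\Ob$, with $\chi_m=0$ and $\varphi_m(x)=\min_{y\in\Ob}(c(x,y)-\rho(x)\cdot\psi_m(y))$.

If $\beta:\R^d\to L$ is Borel, has zero mean under $\nu$ and is uniformly small enough, then
$$\big(1+\rho(x)\cdot\Sigma^{-1}\beta(y)\big)\,\mu\otimes\nu\in\Pi(\mu,\nu).$$
Integrating $g_m\ge0$ against this plan gives $\int\beta\cdot\psi_m\,d\nu\le C$, with $C$ independent of $m$ and $\beta$. Since $\psi_m$ has zero mean, it is bounded in $L^1(\nu)$. By Koml\'os' theorem \cite{Komlos}, the Ces\`aro means of a subsequence converge $\nu$-a.e.\ to a finite limit $\psi$. Replace the triples $(\varphi_m,\chi_m,\psi_m)$ by these means, and pass to a subsequence along which $g_m\to0$ $\pi$-a.e.

Let $\Gamma$ be the set where $g_m(x,y)\to0$ and $\psi_m(y)\to\psi(y)$. For a cycle in $\Gamma$, the lower limit of $\sum_i\big(g_m(x_{i+1},y_i)-g_m(x_i,y_i)\big)$ is nonnegative. The functions $\varphi_m,\chi_m$ cancel in this sum, and we obtain cyclical monotonicity.

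In the free case we have $\sum_l\alpha_l\varphi_m(x_l)\le\sum_l\alpha_lc(x_l,\tilde y)$, because $g_m\ge0$. Also $\varphi_m(x_l)\to c(x_l,y_l)-\rho(x_l)\cdot\psi(y_l)$. This proves \eqref{free}.
\end{proof}

We say that $x$ and $y$ are \emph{linked} if $(x,y)\in\Gamma$. The conclusions of the lemma do not change if a constant vector is added to $\psi$.

\begin{lemma}\label{criterion}
Suppose that for every Lipschitz convex function $u$ on $\R^d\times\R^k$ and for $\mu$-a.e.\ $x$, all elements of $\partial u(x,\rho(x))$ have the same component in $\R^d$. Then the tuple has the Brenier property.
\end{lemma}

\begin{proof}
Let $\pi$ solve one of the problems, and take $\psi$ and $\Gamma$ from Lemma \ref{multiplier}. For each integer $R$, Rockafellar's construction gives an $R$-Lipschitz convex function $u_R$ such that $(y,\psi(y))\in\partial u_R(x,\rho(x))$ whenever $(x,y)\in\Gamma$ and $|(y,\psi(y))|\le R$. Hence $\mu$-almost every $x$ is linked with only one $y$, and $\pi$ is induced by a mapping. The average of two solutions is a solution, so any two such mappings agree almost everywhere.
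\end{proof}

\section{The existence of an optimal mapping for rough densities}

\begin{definition}
A continuous mapping $\rho:\Ob\to\R^k$ is \emph{transversal} if every Lipschitz convex function on $\R^{d+k}$ is differentiable at $(x,\rho(x))$ for $\lambda$-a.e.\ $x\in\Omega$.
\end{definition}

\begin{lemma}\label{gdelta}
The transversal mappings form a $G_\delta$ subset of $C^0(\Ob;\R^k)$.
\end{lemma}

\begin{proof}
Let $F_m$ be the set of those $\rho$ for which there is a $1$-Lipschitz convex $u$ with $u(0)=0$ such that
$$A(u,\rho)=\{x\in\Ob:\ \operatorname{diam}\partial u(x,\rho(x))\ge1/m\}$$
has measure at least $1/m$. The mappings that are not transversal form the union of the $F_m$, so it suffices to show that $F_m$ is closed.

Let $\rho_j\in F_m$ converge uniformly to $\rho$. Along a subsequence, the corresponding $u_j$ converge locally uniformly to some $u$. Limits of subgradients are subgradients, so $A(u,\rho)$ contains $\limsup_jA(u_j,\rho_j)$. The latter set has measure at least $1/m$.
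\end{proof}

The next theorem gives one direction along which almost every perturbation is transversal. So in $C^{1,\omega}$ transversality is also typical in the measure-theoretic sense called prevalence. Lacunary series were used in a similar role by Hunt \cite{Hunt}, for nowhere differentiable functions.

\begin{theorem}\label{line}
Let $\omega(t)/t\to\infty$ as $t\to0$. There is $W\in C^{1,\omega}(\Ob;\R^k)$ such that for every $\rho\in C^{1,\omega}(\Ob;\R^k)$ the mapping $\rho+tW$ is transversal for all but countably many $t\in\R$.
\end{theorem}

\begin{proof}
\emph{Step 1: construction of $W$.} Take integers $N_1<N_2<\dots$ such that each $N_{j+1}/N_j$ is an even integer, and put $\eps_j=\omega(1/N_j)/N_j$. Then $\eps_jN_j\to0$ and $\eps_jN_j^2\to\infty$. We let $N_j$ grow so fast that
$$\eps_{j+1}N_{j+1}\le\tfrac12\,\eps_jN_j,\qquad\sum_{i<j}\eps_iN_i^2\le\tfrac1j\,\eps_jN_j^2 .$$
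Define
$$W(x)=\sum_{j\ge1}\eps_j\,g(N_jx_1),\qquad g(s)=\big(\cos s,\cos3s,\dots,\cos(2k-1)s\big).$$
If $h=|x-x'|$ lies in $(1/N_{j+1},1/N_j]$, then
\begin{align*}
|DW(x)-DW(x')|&\le C\Big(h\sum_{i\le j}\eps_iN_i^2+\sum_{i>j}\eps_iN_i\Big)\\
&\le2C\big(hN_j\,\omega(1/N_j)+\omega(1/N_{j+1})\big)\le4C\omega(h).
\end{align*}
For $h>1/N_1$ only the second sum is needed. So $W\in C^{1,\omega}$.

Put $h_j=\pi/N_j$, where in this proof $\pi$ denotes the number, and
$$\Delta_jF(x)=F(x+h_je_1)+F(x-h_je_1)-2F(x).$$
We set $\Delta_jF(x)=0$ if one of the shifted points is outside $\Omega$. Away from such $x$, the terms of $W$ with $i>j$ contribute nothing to $\Delta_jW$, by periodicity. Those with $i<j$ contribute $O(\eps_j/j)$. Since $g(s\pm\pi)=-g(s)$, we get, locally uniformly in $\Omega$,
\begin{equation}\label{diffW}
\Delta_jW(x)/\eps_j=-4g(N_jx_1)+o(1).
\end{equation}

\emph{Step 2: the exceptional values of $t$.} The mappings $P_j=\Delta_j\rho/\eps_j$ and $Q_j=\Delta_jW/\eps_j$ are uniformly bounded, because $|\Delta_jF|\le Ch_j\omega(h_j)\le C'\eps_j$ for $F\in C^{1,\omega}$. Pass to a subsequence along which $P_jP_j^T$ and $P_jQ_j^T$ converge weakly$^*$ in $L^\infty(\Omega)$. By \eqref{diffW}, $Q_jQ_j^T$ converges weakly$^*$ to $8I$. Hence for every $t$
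$$(P_j+tQ_j)(P_j+tQ_j)^T\overset{*}{\rightharpoonup}M_t=M+tM'+8t^2I,$$
where the matrix functions $M,M'$ do not depend on $t$. For each $x$, the determinant of $M_t(x)$ is a polynomial in $t$ of degree exactly $2k$. So each $x$ lies in at most $2k$ of the sets $\{\det M_t=0\}$, and only countably many of these sets have positive measure. Fix any other $t$. Then $M_t$ is positive definite almost everywhere.

\emph{Step 3: differentiability.} Write $r=\rho+tW$ and $V_j=\Delta_jr/\eps_j=P_j+tQ_j$. Let $u$ be Lipschitz and convex, and put $\phi(x)=u(x,r(x))$. Let $(y^+(x),q^+(x))$ and $(y^-(x),q^-(x))$ be the lexicographically largest and smallest elements of $\partial u(x,r(x))\subset\R^d\times\R^k$. These are bounded Borel mappings, and we must show that they agree almost everywhere.

Add the subgradient inequalities at the points of the graph of $r$ over $x+h_je_1$ and $x-h_je_1$. The terms containing $y^\pm$ cancel, and we obtain $\Delta_j\phi\ge q^\pm\cdot\Delta_jr$ for both signs. With $a=q^+-q^-$ this reads
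\begin{equation}\label{key}
\Delta_j\phi/\eps_j\ge\tfrac12(q^++q^-)\cdot V_j+\tfrac12|a\cdot V_j|.
\end{equation}
For $\eta\in C_c^\infty(\Omega)$, bounded $F$ and large $j$,
$$\int\eta\,\Delta_jF\,d\lambda=\int F\,\Delta_j\eta\,d\lambda=O(h_j^2)=o(\eps_j).$$
Taking $F=r$ shows that the bounded sequence $V_j$ tends weakly$^*$ to zero. Now take $F=\phi$ and integrate \eqref{key} against $\eta\ge0$. We get $\int\eta\,|a\cdot V_j|\,d\lambda\to0$, and therefore
$$\int\eta\,a^TM_ta\,d\lambda=\lim_j\int\eta\,(a\cdot V_j)^2\,d\lambda=0.$$
So $q^+=q^-$ almost everywhere.

Finally, $\phi$ is Lipschitz. At each point where it is differentiable, the subgradient inequality gives $\nabla\phi=y^\pm+Dr^Tq^\pm$ for both signs. Hence $y^+=y^-$ almost everywhere as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
The ratio $\rho\in C^0$ depends continuously on the tuple. By Lemmas \ref{gdelta} and \ref{criterion}, the tuples with transversal ratio form a $G_\delta$ subset of $\mathcal D(\mathcal B)$ and have the Brenier property. It remains to show that they are dense.

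Let $(f_1,\dots,f_n)\in\mathcal D(C^{1,\omega})$ have average $f$ and ratio $\rho$. Then $\rho\in C^{1,\omega}$, since $f>0$. Put $\overline W=W-\int Wf\,d\lambda$. For small $t$ the functions
$$f_i+t\,\overline W_if\quad(i\le k),\qquad f_n-t\sum_{i\le k}\overline W_if$$
form a tuple in $\mathcal D(C^{1,\omega})$ with ratio $\rho+t\overline W$. Adding a constant does not affect transversality, so Theorem \ref{line} gives density. For the other spaces $\mathcal B$, it suffices to note that $\mathcal D(C^{1,1/2})$ is continuously and densely embedded in $\mathcal D(\mathcal B)$.
\end{proof}

The same generic set serves other costs.

\begin{proposition}
Let $\mu\ll\lambda$ be concentrated on $\Ob$, let $\rho$ be transversal, and let $\nu$ have compact support. Replace $c$ by a cost $\tilde c\in C^2(\R^d\times\R^d)$ such that $y\mapsto\nabla_x\tilde c(x,y)$ is injective for every $x$. Then the problem with target $\nu$ has exactly one solution, and it is induced by a mapping.
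\end{proposition}

\begin{proof}
A solution exists as in Remark \ref{basic}. Repeat the proof of Lemma \ref{multiplier}, using duality for the continuous cost $\tilde c-\rho\cdot\psi_m$ on $\Ob\times\operatorname{supp}\nu$. For cycles in $\Gamma$ it gives
$$\sum_i\Big(\tilde c(x_{i+1},y_i)-\tilde c(x_i,y_i)+\psi(y_i)\cdot(\rho(x_i)-\rho(x_{i+1}))\Big)\ge0.$$
Let $\Lambda$ bound the norm of $D_x^2\tilde c$ on this compact set. By Taylor's formula and the identity $\sum_i\frac12|x_{i+1}-x_i|^2=\sum_ix_i\cdot(x_i-x_{i+1})$, the pairs
$$\big((x,\rho(x)),\,(\Lambda x-\nabla_x\tilde c(x,y),\psi(y))\big),\qquad(x,y)\in\Gamma,$$
form a cyclically monotone set. As in Lemma \ref{criterion}, almost every $x$ determines $\nabla_x\tilde c(x,y)$, hence $y$, and uniqueness follows by averaging.
\end{proof}

\section{The absence of an optimal mapping for smooth densities}

We place most of the mass near $k$ points and on one ball. At one of the points we tilt $\rho$ so that the first-order optimality condition cannot distinguish a target point from its mirror image. A mapping would then have to fit two disjoint sets into a volume that has room for only one.

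Let $v_0,\dots,v_k\in\R^k$ be affinely independent vectors with zero sum. Let $a_0,\dots,a_{k-1}\in\Omega$ be distinct points, and let $B\subset\Omega$ be a closed ball containing none of them. Put
$$S(x)=\frac{a_0+\dots+a_{k-1}+x}{n},\qquad B'=S(B).$$
We require that the center $b$ of the ball $B'$ differ from $a_0$, and set $e=(a_0-b)/|a_0-b|^2$. Let $\sigma$ and $\nu$ be the uniform probability measures on $B$ and $B'$, and let
$$\mu^0=\frac1n\big(\delta_{a_0}+\dots+\delta_{a_{k-1}}+\sigma\big).$$
Finally, take any $\rho^0\in C^2(\Ob;\R^k)$ such that
\begin{equation}\label{model}
\rho^0(a_l)=v_l\quad(l<k),\qquad\rho^0=v_k\ \text{ on }B,\qquad D\rho^0(a_0)=v_0e^T.
\end{equation}

The mirror symmetry belongs to the mapping $G(y)=y+\frac12|y-a_0|^2e$. We have
$$G(b+t)=G(b)+t-\frac{(t\cdot e)\,e}{|e|^2}+\frac{|t|^2}2\,e,\qquad\det DG(b+t)=t\cdot e.$$
So $G$ is invariant under reflection in the hyperplane through $b$ orthogonal to $e$, and it is a local diffeomorphism off this hyperplane. Fix two small disjoint closed balls $B_+,B_-\subset B'$, mirror images of each other, on each of which $G$ is bi-Lipschitz. Then $Q=G(B_+)=G(B_-)$ is a compact set of positive measure.

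\begin{proposition}\label{nomap}
Let $\mu^j$ be probability measures on $\Ob$ such that $\mu^j\to\mu^0$ weakly and $\mu^j|_B\to\sigma/n$ in total variation. Let $\rho^j$ be bounded in $C^{1,1}$, converge to $\rho^0$ in $C^1$, and satisfy $\int\rho^j\,d\mu^j=0$. Then for all large $j$, neither the free problem nor the problem with target $\nu$ for $(\mu^j,\rho^j)$ has a solution induced by a mapping.
\end{proposition}

\begin{proof}
Otherwise, along a subsequence, one of the two problems always has a solution $\pi^j$ induced by a Borel mapping $T^j$. We drop the index $j$. Below, constants $C$ do not depend on $j$, and $o(1)$ tends to zero as $j\to\infty$, uniformly in all points involved. We write $o(s)$ for $o(1)\,s$. The symbol $\Delta$ denotes the difference between an unprimed and a primed quantity. Take $\psi$ and $\Gamma$ from Lemma \ref{multiplier}, and intersect $\Gamma$ with the graph of $T$.

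\emph{Step 1: the multiplier is Lipschitz.} Choose $\delta=o(1)$ so that each ball $U_l$ of radius $\delta$ about $a_l$, $l<k$, has $\mu$-measure $1/n+o(1)$. Put $U_k=B$. The complement $N$ of these $n$ sets has $\mu(N)=o(1)$, and $\rho=v_l+o(1)$ on $U_l$.

Let $H$ be the Borel set of those $y\in\Ob$ for which $\pi^y$ is concentrated on points linked with $y$, $\int\rho\,d\pi^y=0$, and $\pi^y(N)\le\mu(N)^{1/2}$. By Markov's inequality, $\pi(\R^d\times H)=1-o(1)$. For $y\in H$ we have $\sum_l\pi^y(U_l)v_l=o(1)$, and so $\pi^y(U_l)=1/n+o(1)$. In particular, \emph{every $y\in H$ is linked with a point of every $U_l$}.

Let $y,y'\in H$ be linked with $x_l\in U_l$ and $x_m'\in U_m$ respectively. By \eqref{mono},
\begin{equation}\label{lm}
\Delta y\cdot(x_l-x_m')+\Delta\psi\cdot(v_l-v_m+o(1))\ge0.
\end{equation}
The differences $v_l-v_m$ form a symmetric set spanning $\R^k$. Choosing $l,m$ that minimize $\Delta\psi\cdot(v_l-v_m)$, we get
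\begin{equation}\label{lip}
|\Delta\psi|\le C|\Delta y|\qquad\text{on }H.
\end{equation}
After adding a constant to $\psi$, we have $|\psi|\le C$ on $H$.

\emph{Step 2: the shape of the plan.} We claim that there is a Borel set $K\subset H\cap B'$ with $\lambda(B'\setminus K)=o(1)$, such that every $y\in K$ is linked with a point $x\in B$ satisfying $S(x)=y+o(1)$.

Suppose first that the target is $\nu$. Let $\gamma$ be the restriction of $n\pi$ to $B\times H$. Its marginals converge to $\sigma$ and $\nu$. Since $\psi$ is bounded on $H$ and $\rho=v_k+o(1)$ on $B$, Lemma \ref{multiplier} shows that every weak limit point of the measures $\gamma$ has cyclically monotone support in $\R^d\times\R^d$. The only such plan in $\Pi(\sigma,\nu)$ is the one induced by $S$, by the uniqueness theorem of \cite{McCann}. Hence $\int|S(x)-y|\,d\gamma=o(1)$. Since $\pi^y(B)=1/n+o(1)$ on $H$, the claim follows from Markov's inequality.

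Now suppose that the target is free. Let $y,y'\in H$ be linked with $x,x'\in B$. Choose points $x_l\in U_l$, $l<k$, linked with $y$. Let $\alpha_0,\dots,\alpha_k$ be the barycentric coordinates of $0$ with respect to $\rho(x_0),\dots,\rho(x_{k-1}),\rho(x)$. Let $\tilde\alpha_0,\dots,\tilde\alpha_k$ be the coordinates obtained when $x$ is replaced by $x'$. All these numbers are $1/n+o(1)$. Since $D\rho=o(1)$ on $B$,
$$|\alpha-\tilde\alpha|\le C|\rho(x)-\rho(x')|=o(|\Delta x|).$$
Inequality \eqref{free} with the weights $\alpha$ says that $y$ minimizes the weighted sum of squared distances to $x_0,\dots,x_{k-1},x$. Thus
\begin{equation}\label{bary}
y=\sum_{l<k}\alpha_lx_l+\alpha_kx=S(x)+o(1).
\end{equation}
Next apply \eqref{free} with the weights $\tilde\alpha$ to the pairs $(x_l,y)$, $l<k$, and $(x',y')$, taking $\tilde y=\sum_{l<k}\tilde\alpha_lx_l+\tilde\alpha_kx'$. After rearranging, it becomes
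$$\tfrac12|\tilde y-y|^2\le\tilde\alpha_k\Theta,\qquad\Theta=c(x',y)-c(x',y')-\rho(x')\cdot\Delta\psi.$$
By \eqref{bary}, $y-\tilde y=\Delta x/n+o(|\Delta x|)$. So $\Theta\ge(\frac1{2n}-o(1))|\Delta x|^2$. Add to this the same inequality with $(x,y)$ and $(x',y')$ interchanged, and use \eqref{lip}:
$$\big(\tfrac1n-o(1)\big)|\Delta x|^2\le\Delta x\cdot\Delta y+\Delta\rho\cdot\Delta\psi\le(1+o(1))|\Delta x|\,|\Delta y|.$$
Hence each $y\in H$ is linked with exactly one point of $B$, and this point is an $(n+o(1))$-Lipschitz function of $y$. Its values cover $B$ up to a set of $\mu$-measure $o(1)$. By convergence in total variation, that set also has Lebesgue measure $o(1)$. Therefore
$$\lambda(H)\ge n^{-d}\lambda(B)-o(1)=\lambda(B')-o(1).$$
By \eqref{bary}, $H$ lies within distance $o(1)$ of $B'$. So we can take $K=H\cap B'$.

\emph{Step 3: the limit of the multiplier.} Let $y,y'\in K$. Put $a_k=S^{-1}(y)$, so that the mean of $a_0,\dots,a_k$ is $y$. In \eqref{lm} we can choose $x_l=a_l+o(1)$ and $x_m'=a_m+o(1)+O(|\Delta y|)$. Together with \eqref{lip} this gives
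$$\Delta y\cdot(a_l-a_m)+\Delta\psi\cdot(v_l-v_m)\ge-\big(C|\Delta y|+o(1)\big)|\Delta y|.$$
The left side is antisymmetric in $l,m$, so its absolute value obeys the same bound. Take $l=0$ and average over $m$. For the function $R(y)=v_0\cdot\psi(y)-\frac12|y-a_0|^2$ we obtain
$$|\Delta R|\le\big(C|\Delta y|+o(1)\big)|\Delta y|\qquad\text{on }K.$$
The set $K$ is $\tau$-dense in $B'$ for some $\tau=o(1)$. If $|\Delta y|>\tau$, join $y$ to $y'$ by a chain in $K$ with at most $2|\Delta y|/\tau$ steps, each of length at most $3\tau$, and add the estimates along the chain. In all cases we get $|\Delta R|=o(|\Delta y|)$ on $K$. After adding a bounded multiple of $v_0$ to $\psi$, we also have $R=o(1)$ on $K$.

\emph{Step 4: comparison of volumes.} Put
$$E_\pm=\{x\in U_0:\ (x,T(x))\in\Gamma,\ T(x)\in K\cap B_\pm\}.$$
These Borel sets are disjoint, because $T$ is single-valued. By Step 1, $T(E_\pm)=K\cap B_\pm$. For $x\in E_+\cup E_-$ write $y=T(x)$ and
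$$w(x)=y+D\rho(x)^T\psi(y)=G(y)+R(y)e+\big(D\rho(x)-v_0e^T\big)^T\psi(y).$$
On $U_0$ the matrix $D\rho-v_0e^T$ is $o(1)$, and it is $C$-Lipschitz. With Step 3 and \eqref{lip} this yields
\begin{equation}\label{wG}
w=G(y)+o(1),\qquad|\Delta w-\Delta G|\le o(|\Delta y|)+C|\Delta x|.
\end{equation}
The bound in $C^{1,1}$ also shows that $\rho(x)-\rho(x')$ differs from both $D\rho(x)\Delta x$ and $D\rho(x')\Delta x$ by at most $C|\Delta x|^2$. So \eqref{mono} gives
$$\Delta w\cdot\Delta x\ge-C|\Delta x|^2\qquad\text{on }E_+\cup E_-.$$
As in Minty's parametrization of monotone sets, we add a multiple of the identity. Put $\kappa=\delta^{-1/2}$ and $Z(x)=w(x)+\kappa(x-a_0)$. Then $Z=G(y)+o(1)$, and
$$|\Delta Z|^2\ge|\Delta w|^2+(\kappa^2-2C\kappa)|\Delta x|^2.$$
Since $\kappa\to\infty$, the mapping $Z$ is injective on $E_+\cup E_-$, with $|\Delta w|\le|\Delta Z|$ and $|\Delta x|=o(|\Delta Z|)$. Being images under an injective Borel mapping, $Z(E_+)$ and $Z(E_-)$ are disjoint Borel sets. Both lie within distance $o(1)$ of the compact set $Q$, so
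\begin{equation}\label{upper}
\lambda(Z(E_+))+\lambda(Z(E_-))\le\lambda(Q)+o(1).
\end{equation}

On the other hand, if $x,x'$ lie in the same set $E_\pm$, then $|\Delta y|\le C|\Delta G|$, and \eqref{wG} gives $|\Delta G|\le(1+o(1))|\Delta Z|$. Thus $G(K\cap B_\pm)$ is a $(1+o(1))$-Lipschitz image of $Z(E_\pm)$. By Step 2 its measure is $\lambda(Q)-o(1)$. So each of the two terms on the left of \eqref{upper} is at least $\lambda(Q)-o(1)$. This contradicts $\lambda(Q)>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b)]
Take $\rho^0\in C^\infty$ satisfying \eqref{model}. Multiplying $\rho^0$ and all $v_l$ by a small number, we may assume that $\sum_i|\rho^0_i|<1/2$. Choose smooth positive probability densities $f^j$ on $\Ob$ such that the measures $\mu^j=f^j\lambda$ converge as in Proposition \ref{nomap}. Put $\rho^j=\rho^0-\int\rho^0\,d\mu^j$; the subtracted constants tend to zero. The functions
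$$(1+\rho^j_i)f^j\quad(i\le k),\qquad\Big(1-\sum_{i\le k}\rho^j_i\Big)f^j$$
form a smooth tuple of positive densities with average $\mu^j$ and ratio $\rho^j$.

Suppose that every $C^{1,1}$-neighborhood of each of these tuples contains a tuple for which one of the two problems in Proposition \ref{nomap} is solved by a mapping. Choose such a tuple with average density within $1/j$ of $f^j$ uniformly and with ratio within $1/j$ of $\rho^j$ in $C^{1,1}$. The resulting sequence contradicts the proposition. So for some $j$ a whole neighborhood consists of tuples for which neither problem is solved by a mapping.

It remains to replace $\nu$ by the uniform measure on $\Omega$. A dilation and a translation of the target change $\int x\cdot y\,d\pi$ by a positive factor and an additive constant. So they carry solutions to solutions.
\end{proof}

\section{Optimal mixing of two measures}

For $n=2$ the ratio is the scalar function $\rho=(f_1-f_2)/(f_1+f_2)$. Here the obstruction can be described exactly, with no continuity assumptions. To make the condition local, we allow the ratio to be replaced by constants on any part of the space.

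\begin{definition}
Let $r:\R^d\to[-1,1]$ be a Borel function. A pair of absolutely continuous probability measures is \emph{of type $r$} if there is a countable set $J\subset\R$ such that $\rho(x)\in\{r(x)\}\cup J$ for $\mu$-a.e.\ $x$.
\end{definition}

\begin{theorem}\label{two}
All pairs of type $r$ have the Brenier property if and only if
\begin{equation}\label{cond}
\lambda\{x:\ r(x)=h(x),\ \nabla h(x)\ne0\}=0\qquad\text{for every }h\in C^2(\R^d).
\end{equation}
\end{theorem}

For $r=0$ this contains the case $n=2$ of the theorem on simple ratios in \cite{Sokolov}. It also covers every ratio that agrees with no $C^2$ function on a set of positive measure.

\begin{proof}
Assume \eqref{cond}, and take a pair of type $r$. The regular part of a level set of a $C^2$ function is Lebesgue negligible, so $\mu\{\rho=h,\ \nabla h\ne0\}=0$ for all $h\in C^2$.

Let $u$ be a Lipschitz convex function on $\R^{d+1}$. By Alberti's theorem \cite{Alberti}, the set where $u$ is not differentiable is covered by countably many $C^2$ hypersurfaces and a set of zero $d$-dimensional Hausdorff measure. The projection of the latter set to $\R^d$ is negligible. By Sard's theorem, so is the projection of those points of the hypersurfaces at which the tangent plane is vertical. The remaining points are covered by the graphs of countably many functions $h_m\in C^2(\R^d)$.

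Hence for $\mu$-a.e.\ $x$ such that $u$ is not differentiable at $(x,\rho(x))$, there is $m$ with $\rho(x)=h_m(x)$ and $\nabla h_m(x)=0$. We may also assume that the locally Lipschitz function $u(\cdot,h_m(\cdot))$ is differentiable at $x$. Its gradient equals $y+q\nabla h_m(x)=y$ for every $(y,q)\in\partial u(x,\rho(x))$. So Lemma \ref{criterion} applies.

Conversely, suppose that the set $E$ in \eqref{cond} has positive measure for some $h$. Choose a density point $a_0\in E$ with $h(a_0)\ne0$. In the construction of section 4 take $v_0=-v_1=h(a_0)$ and $e=\nabla h(a_0)/h(a_0)$. Let $B$ be a small ball centered at $a_0-2e/|e|^2$, so that $b=a_0-e/|e|^2$, and let $\Omega$ be a large ball. Let $\rho^0\in C^2$ equal $h$ near $a_0$ and $v_1$ on $B$. Then \eqref{model} holds.

Let $\sigma_j$ be the uniform probability measure on $E\cap\{|x-a_0|<1/j\}$. For large $j$ there are $\theta_j\to1/2$ such that $\rho^0$ has zero mean under $\mu^j=\theta_j\sigma_j+(1-\theta_j)\sigma$. The pair $(1\pm\rho^0)\mu^j$ is of type $r$. By Proposition \ref{nomap}, it does not have the Brenier property for large $j$.
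\end{proof}

The measures in section 4 are strongly concentrated, but splitting also occurs for the most familiar data. The next proof uses the strict concavity of $\rho$ on a half-line, much as \cite{GM} uses the strict convexity of a boundary.

\begin{theorem}\label{gauss}
Let $m>0$, $\mu_1=N(m,1)$ and $\mu_2=N(-m,1)$. Let $\nu$ be a probability measure on $\R$ with finite second moment and an almost everywhere positive density. Then no solution of the problem with target $\nu$ is induced by a mapping. The same holds in $\R^d$ for the measures $N(\pm me_1,I)$ and the target $N(0,I)$.
\end{theorem}

\begin{proof}
Let $d=1$, so that $\rho(x)=\tanh mx$. Suppose that a solution $\pi$ is induced by $T$, and take $\psi$ and $\Gamma$ from Lemma \ref{multiplier}, with $\Gamma$ contained in the graph of $T$. Since $\int\rho\,d\pi^y=0$, every $y$ in some Borel set $H$ of full Lebesgue measure is linked with a positive point and with a negative point. We discard the pairs with $y\notin H$.

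\emph{Step 1: properties of the multiplier.} For $y>y'$ put $b(y,y')=(\psi(y')-\psi(y))/(y-y')$. For linked pairs, \eqref{mono} reads
\begin{equation}\label{mono1}
x-x'\ge b(y,y')\big(\rho(x)-\rho(x')\big).
\end{equation}
Let $x_-<0<x_+$ be linked with $y$, and let $x_-'<0<x_+'$ be linked with $y'$. Apply \eqref{mono1} to $(x_-,x_+')$ and to $(x_+,x_-')$. Since $|\rho|\le1$ and $s/\rho(s)\le|s|+1/m$, we get
\begin{equation}\label{bounds}
\tfrac12\big(x_+'+|x_-|\big)\le b(y,y')\le x_++|x_-'|+1/m.
\end{equation}
In particular $\psi$ is decreasing, hence locally bounded, on $H$. The left inequality, used with $1\le y-y'\le2$, shows that the points linked with a bounded set of values $y$ form a bounded set. The right inequality then shows that $\psi$ extends from $H$ to a locally Lipschitz function on $\R$. With this extension, \eqref{mono1} holds on the closure $\overline\Gamma$, and for every real $y$ there is $s\ge0$ with $(s,y)\in\overline\Gamma$.

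Since $|x_-|$ can be made arbitrarily large by the choice of $y$, the left inequality also gives $\psi(y')/|y'|\to\infty$ as $y'\to-\infty$. So $b(y,y')\to\infty$ as $y'\to-\infty$, for every fixed $y$.

\emph{Step 2: a set of positive measure.} Fix $y_0\in H$, linked with $x^0_-<0<x^0_+$. Put $L=x^0_++|x^0_-|+1/m$, and choose $R>0$ such that $1/\rho'(x)>|x|+L$ for $|x|>R$. We claim that one of the sets
$$E=\{x>R:\ T(x)>y_0\},\qquad E'=\{x<-R:\ T(x)<y_0\}$$
has positive measure. If $E'$ is negligible, then almost every $y<y_0$ is linked with a point of $[-R,0)$. By \eqref{bounds}, applied to $y_0>y$, the positive points linked with such $y$ do not exceed $2(R+L)$. Since $T^{-1}(y_0)$ is negligible, almost every sufficiently large $x$ then lies in $E$. This proves the claim. The hypotheses are invariant under $(x,y)\mapsto(-x,-y)$, so we may assume that $\lambda(E)>0$. We remove from $E$ the points with $(x,T(x))\notin\Gamma$.

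\emph{Step 3: a second target.} Let $x\in E$. By \eqref{bounds}, $b(T(x),y_0)<1/\rho'(x)$. So by Step 1 there is $\tau(x)<y_0$ with
$$b(T(x),\tau(x))=1/\rho'(x).$$
The function $F_x(s)=s-\rho(s)/\rho'(x)$ is strictly convex on $[0,\infty)$ and has its minimum there at $s=x$. If $s\ge0$ and $(s,\tau(x))\in\overline\Gamma$, then \eqref{mono1} gives $F_x(x)\ge F_x(s)$, so $s=x$. It follows that $(x,\tau(x))\in\overline\Gamma$. It also follows that $\tau(x)\notin H$, since otherwise $x$ would be linked with $\tau(x)\ne T(x)$. Thus $\tau(E)$ is negligible.

For $x,x'\in E$, apply \eqref{mono1} to the pairs $(x',T(x'))$ and $(x,\tau(x))$. We obtain
$$F_{x'}(x)-F_{x'}(x')\le\big(b(T(x'),\tau(x))-b(T(x'),\tau(x'))\big)\big(\rho(x)-\rho(x')\big).$$
For an integer $M$, let $E_M$ be the part of $E$ where $x\le M$, $y_0+1/M\le T(x)\le M$ and $\tau(x)\ge-M$. On $E_M$ the left side is at least $|x-x'|^2/C_M$, because $\rho''<0$ on $[R,M]$. The right side is at most $C_M|\tau(x)-\tau(x')|\,|x-x'|$. So $E_M$ is a Lipschitz image of the negligible set $\tau(E_M)$. Hence $\lambda(E)=0$, a contradiction.

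\emph{Step 4: higher dimensions.} The first coordinates of an admissible plan form an admissible plan on the line with target $N(0,1)$. Conversely, an admissible plan on the line, combined with the identity in the other coordinates, is admissible in $\R^d$. So the two optimal values coincide, and a mapping $T$ that induces a solution must fix $\bar x=(x_2,\dots,x_d)$. Then for almost every $\bar x$ the mapping $T_1(\cdot,\bar x)$ takes both $N(m,1)$ and $N(-m,1)$ to $N(0,1)$. Its cost equals the optimal value on average over $\bar x$, hence for almost every $\bar x$. This contradicts the case $d=1$.
\end{proof}

\end{document}
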